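# The length of Tikhonov regularized penalty paths for constrained variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty dynamics with Tikhonov parameter $\varepsilon$ are analyzed through a central path, whose speed with respect to the penalty parameter is $O(1/\varepsilon)$. We ask how far the resulting bound on its length can be improved, for normalized monotone data and one doubling of the penalty. In the plane the worst-case length has order $\varepsilon^{-1/2}$, but in $\mathbb R^3$ it has order at least $\varepsilon^{-5/9}$. In $\mathbb R^d$ the exponent stays below $1$ and approaches $1$ polynomially in $d$. From dimension $O(\log^3(2/\varepsilon))$ on, the exact order is $1/\sqrt{\varepsilon(\varepsilon+\mu)}$, where $\mu\in[0,1]$ is the cocoercivity constant of the penalty operator. For each power schedule of Staudigl and Qu, with steps inversely proportional to the penalty, we also construct fixed problems on which the trajectories of their dynamics are polynomially long.

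## I. INTRODUCTION

Consider, in a real Hilbert space $\mathcal H$, the constrained variational inequality
$$0\in \mathsf Ax+\mathsf Dx+\mathsf N_{\mathsf C}(x),\qquad \mathsf C=\operatorname{zer}\mathsf B,\tag{P}$$
where $\mathsf A$ is maximally monotone and $\mathsf D,\mathsf B$ are monotone and Lipschitz. For $\varepsilon,\beta>0$, the auxiliary inclusion
$$0\in(\mathsf A+\mathsf D+\varepsilon\operatorname{Id}+\beta \mathsf B)(x)\tag{1}$$
has a unique solution $\bar x(\varepsilon,\beta)$. These points form the *central path*. The convergence analysis of Staudigl and Qu [1] rests on the estimate that $\bar x$ is $O(1/\varepsilon)$-Lipschitz, and their growth restriction on the penalty comes from it. A Lipschitz constant, however, may be attained only on a very short interval. We ask whether the path can keep up this speed, that is, how long it can be. The answer depends on the kind of penalty operator.

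*Example 1 (Selection among equilibria).* If $\mathsf B$ is the Lipschitz gradient of a convex function, then it is cocoercive. If $\mathsf C$ is the set of saddle points of a bilinear game $\langle Qx_1,x_2\rangle$ with $Q\neq0$, the natural choice is $\mathsf B(x_1,x_2)=(Q^*x_2,-Qx_1)$. This operator is skew and not cocoercive. The standing assumption of [1] admits both cases. ◇

Normalize the data so that $\operatorname{dom}\mathsf A$ lies in the unit ball and $\mathsf D,\mathsf B$ are $1$-Lipschitz, and let (P) be solvable. For $0<\varepsilon\le1$, Theorems 9 and 10 give the following orders for the worst-case length of $\bar x(\varepsilon,\cdot)$ on $[1,2]$.

| Dimension | Operator $\mathsf B$ | Lower bound | Upper bound |
|---|---|---|---|
| $2$ | monotone | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| $3$ | monotone | $\varepsilon^{-5/9}$ | $\varepsilon^{-3/4}$ |
| fixed large $d$ | monotone | $\varepsilon^{-1+O(d^{-1/3}\log d)}$ | $\varepsilon^{-1+1/(d+1)}$ |
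| $\ge C\log^3(2/\varepsilon)$ | monotone | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $\ge C\log^3(2/\varepsilon)$ | $\mu$-cocoercive | $(\varepsilon(\varepsilon+\mu))^{-1/2}$ | $(\varepsilon(\varepsilon+\mu))^{-1/2}$ |

Thus the length bound implied by [1] is optimal in Hilbert space. It can be improved by a power of $\varepsilon$ in each fixed dimension, but no single power works in all dimensions. We do not determine the exact exponent for fixed $d\ge3$.

The lower bounds also reach the dynamical system of [1],
$$\begin{aligned}p(t)&=\mathsf J_{\lambda(t)\mathsf A}\big(x(t)-\lambda(t)V_t(x(t))\big),\\ \dot x(t)&=p(t)-x(t)+\lambda(t)\big[V_t(x(t))-V_t(p(t))\big],\end{aligned}\tag{2}$$
where $V_t=\mathsf D+\varepsilon(t)\operatorname{Id}+\beta(t)\mathsf B$. Take any power schedule proposed in [1], with $\lambda$ of order $1/\beta$. Theorem 12 gives one problem in $\mathbb R^4$ whose trajectories all converge, while their length grows at least like $(\beta/\varepsilon)^{0.55}$. Every exponent below $1$ is reached in some finite dimension, and the exponent $1$ is reached in $\ell^2$, where convergence fails.

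### A. Related Literature

The closest results are the Lipschitz estimates [1, Proposition 5] and [2, Proposition 8], which extend the approach of [4] to penalized problems. The recent paper [3] uses a path that does not involve the penalty. We know of no sharper published bound for the length of the path defined by (1). Without a penalty, Tikhonov paths can have infinite length as $\varepsilon\to0$. This is due to Torralba, and to Bolte and Pauwels for smooth functions [5, Section 5.4]. Those examples are planar and give no dependence on the dimension.

In convex minimization with a concave dependence on one parameter, $O(\varepsilon^{-1/2})$ points suffice to solve all problems along the path to accuracy $\varepsilon$, and this is tight [6]. See [7] for the Lasso. Section IV shows that this law fails for monotone affine variational inequalities in $\mathbb R^{10}$.

Our finite-dimensional examples come from *vertical curves* in Heisenberg groups. Kozhevnikov [8] studied rough curves of this type, also by means of lacunary series. Antonelli and Young [9] showed that their Hausdorff dimension can exceed $2$, and Proposition 6 is an explicit version of that phenomenon. The sampling in Proposition 5 is modeled on the random dimension reduction that bounds the approximate rank of the greater-than matrix [10]. We prove both propositions in full.

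## II. PRELIMINARIES

### A. Notation

We write $\mathbb B$ for the closed unit ball, $\mathsf N_K$ for the normal cone of $K$, and $\mathsf J_{\mathsf M}=(\operatorname{Id}+\mathsf M)^{-1}$. An operator $\mathsf B$ is $\mu$-cocoercive if
$$\langle \mathsf Bx-\mathsf By,x-y\rangle\ge\mu\|\mathsf Bx-\mathsf By\|^2\quad\text{for all }x,y.$$
For $\mu=0$ this is monotonicity. Complex spaces carry the real inner product $\langle a,b\rangle=\operatorname{Re}\sum_l\bar a_lb_l$, so that $\langle ia,b\rangle=\operatorname{Im}\sum_l\bar a_lb_l$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on $\varepsilon$, on time, or on running indices.

We use two standard facts [11, Chapters 21 and 25].

**Fact 1.** A monotone operator with nonempty graph has a maximally monotone extension whose domain lies in the closed convex hull of the original domain.

**Fact 2.** A maximally monotone operator with bounded domain is surjective. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.

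### B. Properties of perturbed solutions

**Assumption 1.** $\mathsf A$ is maximally monotone with $\operatorname{dom}\mathsf A\subseteq\mathbb B$. The operators $\mathsf D,\mathsf B:\mathcal H\to\mathcal H$ are monotone and $1$-Lipschitz. Problem (P) has a solution. ◇

Under this assumption $\mathsf B$ has a zero in $\mathbb B$, so $\|\mathsf Bx\|\le2$ on $\mathbb B$. For $\varepsilon\in(0,1]$ and $\mu\in[0,1]$, let $\Lambda_{\mathcal H}(\varepsilon,\mu)$ be the supremum of the length of $\bar x(\varepsilon,\cdot)$ on $[1,2]$, over all such data with $\mu$-cocoercive $\mathsf B$. Put $\Lambda_d(\varepsilon)=\Lambda_{\mathbb R^d}(\varepsilon,0)$.

The first inequality below is the estimate behind [1, Proposition 5].

**Lemma 3.** Let Assumption 1 hold. The points $y_j=\bar x(\varepsilon_j,\beta_j)$ satisfy
$$\varepsilon_1\|y_1-y_2\|\le|\beta_2-\beta_1|\,\|\mathsf By_2\|+|\varepsilon_2-\varepsilon_1|\,\|y_2\|.\tag{3}$$
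For fixed $\varepsilon$ and $s<t$, the points $x_s=\bar x(\varepsilon,s)$ satisfy
$$\varepsilon\|x_s-x_t\|^2+s\langle \mathsf Bx_s-\mathsf Bx_t,x_s-x_t\rangle\le(t-s)\langle \mathsf Bx_t,x_s-x_t\rangle.\tag{4}$$

*Proof.* The pairs $(y_j,-\varepsilon_jy_j-\beta_j\mathsf By_j)$ lie in the graph of $\mathsf A+\mathsf D$. Monotonicity for these two pairs is equivalent to
$$\varepsilon_1\|y_1-y_2\|^2+\beta_1\langle \mathsf By_1-\mathsf By_2,y_1-y_2\rangle\le\langle(\beta_2-\beta_1)\mathsf By_2+(\varepsilon_2-\varepsilon_1)y_2,\,y_1-y_2\rangle.$$
Both claims follow. ∎

Conversely, (4) is enough to place given points on a central path.

**Lemma 4.** Let $\mathsf B$ be monotone and $1$-Lipschitz with $\mathsf B0=0$. Let $\varnothing\neq T\subseteq[1,2]$, and let the points $x_s\in\mathbb B$, $s\in T$, satisfy (4). Then there is an operator $\mathsf A$ with domain $\mathbb B$ such that $\mathsf A$, $\mathsf D=0$ and $\mathsf B$ satisfy Assumption 1, and $\bar x(\varepsilon,s)=x_s$ on $T$.

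*Proof.* By (4), the pairs $(x_s,-\varepsilon x_s-s\mathsf Bx_s)$ form a monotone set with bounded range. Facts 1 and 2, applied to its inverse, give a maximally monotone extension $\mathsf A_0$ with full domain. Put $\mathsf A=\mathsf A_0+\mathsf N_{\mathbb B}$. This operator is maximally monotone, and $x_s$ solves (1) for $\beta=s$. Since $0\in\mathsf C\cap\operatorname{int}\operatorname{dom}\mathsf A$, the operator $\mathsf A+\mathsf N_{\mathsf C}$ is maximally monotone with bounded domain. Hence it has a zero. ∎

An example built with Lemma 4 exists in every larger space as well, since $\mathsf B$ can be extended by zero on the orthogonal complement.

### C. Curves that sweep positive area

For $\mathsf B=-i$, the right side of (4) is $(t-s)\langle ix_s,x_t\rangle$. We therefore need long curves on which this signed area is positive for *all* $s<t$. The next two propositions, proved in the Appendix, supply them.

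**Proposition 5.** Let $n\ge1$ be an integer and $m=16000n^3$. There are $\theta_1,\dots,\theta_m\in(0,1]$ such that $\phi(u)=\frac1m\sum_l\sin(\theta_lu)$ satisfies
$$\phi(u)\ge\frac{\min\{u,1/u\}}7\quad\text{and}\quad\phi(u)\ge\frac{\min\{u,1\}}{40n}\qquad(0<u\le2^n).$$

For $w:[0,1]\to\mathbb C^m$ and $z:[0,1]\to\mathbb R$, put
$$\omega(s,t)=\langle iw(s),w(t)\rangle+z(t)-z(s).$$
Given $0<h<1/2$, we call $(w,z)$ an *$h$-curve in $\mathbb C^m$* if
$$\|w(t)-w(s)\|\lesssim(t-s)^h\quad\text{and}\quad\omega(s,t)\asymp(t-s)^{2h}\qquad(s<t).$$
Then $z$ is also $h$-Hölder, because $\langle iw(s),w(t)\rangle=\langle iw(s),w(t)-w(s)\rangle$.

**Proposition 6.**

(i) There is a $\frac49$-curve in $\mathbb C$.

(ii) For each integer $n\ge30$ there is an $h$-curve in $\mathbb C^{16000n^3}$ with $h=\log_2(1000n)/n$.

Consequently, for a sufficiently large absolute constant $C_0$, the numbers
$$\gamma_d=\max\{5/9,\ 1-C_0d^{-1/3}\log d\},\qquad d\ge3,\tag{5}$$
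have the following property: for $m=\max\{1,\lfloor d/2\rfloor-1\}$ there is an $h$-curve in $\mathbb C^m$ with $1-h\ge\gamma_d$.

Such curves oscillate at every scale.

**Lemma 7.** For every $h$-curve there is an integer $n_0$ such that
$$S:=\sum_{j<n_0}\|w(u_{j+1})-w(u_j)\|\ge\tau^h$$
whenever $0\le u_0<\dots<u_{n_0}\le1$ and all gaps $u_{j+1}-u_j$ lie in $[\tau,2\tau]$.

*Proof.* With $w_j=w(u_j)$, we have
$$\sum_{j<n_0}\omega(u_j,u_{j+1})-\omega(u_0,u_{n_0})=\sum_{j<n_0}\langle i(w_j-w_0),w_{j+1}-w_j\rangle\le S^2.$$
The left side is at least $(cn_0-C(2n_0)^{2h})\tau^{2h}$, with $c,C>0$ depending only on the curve. Since $2h<1$, the bracket exceeds $1$ for large $n_0$. ∎

## III. LENGTH OF PENALTY REGULATED PATHS

### A. Length of central paths

We begin with the upper bounds.

**Lemma 8.** For $\varepsilon\in(0,1]$ and $\mu\in[0,1]$:

(i) $\Lambda_{\mathcal H}(\varepsilon,\mu)\le4/\sqrt{\varepsilon(\varepsilon+\mu)}$;

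(ii) $\Lambda_2(\varepsilon)\le4\varepsilon^{-1/2}$;

(iii) $\Lambda_d(\varepsilon)\le85\,\varepsilon^{-d/(d+1)}$ for every $d$.

*Proof.* Write $x_s=\bar x(\varepsilon,s)$ and $v_s=\mathsf Bx_s$, and let $L$ be the length of the path. By (3), both curves are Lipschitz and $L\le2/\varepsilon$. We may assume $L>0$. Dividing (4) by $(t-s)^2$ and passing to the limit gives
$$\varepsilon\|x'\|^2+\mu\|v'\|^2\le g:=-\langle v,x'\rangle\quad\text{a.e. on }[1,2].\tag{6}$$
Hence $L\le\sqrt{W/\varepsilon}$, where $W=\int_1^2g$. Moreover, (4) and the monotonicity of $\mathsf B$ give
$$\langle v_s,x_t-x_s\rangle\le0\le\langle v_s,x_r-x_s\rangle\qquad(r\le s\le t).\tag{7}$$
Here $v_s\ne0$, for otherwise $x_s$ would solve (1) for all $\beta$ and $L$ would vanish. So at each moment a hyperplane separates the past of the path from its future.

(i) Since $\|v'\|\le\|x'\|$, inequality (6) implies $(\varepsilon+\mu)\|v'\|^2\le g$. Integration by parts yields
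$$W\le4+\int_1^2\|v'\|\le4+\sqrt{W/(\varepsilon+\mu)}.$$
Thus $\sqrt W\le2+(\varepsilon+\mu)^{-1/2}\le4(\varepsilon+\mu)^{-1/2}$.

(ii) Close the path by a chord to obtain a loop $\Gamma$. Fix $y\notin\Gamma$, and let $\vartheta(s)$ be a continuous argument of $x_s-y$. Suppose that $|\vartheta(2)-\vartheta(1)|>2\pi$. Then, for some $s$, the argument changes by more than $\pi$ on both $[1,s]$ and $[s,2]$. By (7), these two arcs lie in opposite closed half-planes. One of the half-planes does not contain $y$ in its interior, and on the corresponding arc the argument changes by at most $\pi$. This is a contradiction.

The chord changes the argument by less than $\pi$. So the winding number satisfies $|\operatorname{ind}_\Gamma|\le1$, and it vanishes outside $\mathbb B$. For smooth $1$-Lipschitz $\mathsf B$, Green's formula gives
$$\Big|\oint_\Gamma\langle \mathsf Bx,dx\rangle\Big|=\Big|\int_{\mathbb R^2}\operatorname{ind}_\Gamma\cdot\operatorname{curl}\mathsf B\Big|\le2\pi.$$
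The bound extends to all $1$-Lipschitz $\mathsf B$ by mollification, with $\Gamma$ fixed. The chord contributes at most $4$, so $W\le4+2\pi<16$.

(iii) Let $N=\lceil4/\varepsilon\rceil$ and $\ell=L/N\le1/2$. Split $[1,2]$ into $N$ intervals, each carrying an arc of length $\ell$. At least $N/2$ of them have duration at most $2/N\le\varepsilon/2$. Call these *short*.

On a short interval $[s,t]$, (6) and Cauchy–Schwarz give $\int_s^tg\ge2\ell^2$. Since $\|v-v_t\|\le\ell$ there, we obtain $\langle v_t,x_s-x_t\rangle\ge\ell^2$. By (7),
$$\langle v_t,x_s-x_u\rangle\ge\ell^2\qquad\text{for all }u\ge t.$$

Cover $\mathbb B$ by at most $(17/\ell)^d$ balls of radius $\ell/8$ with centers in $\mathbb B$. If $x_s$ and $x_u$ lie in the ball with center $y$, then $\|\mathsf By-v_t\|\le2\ell$ and $\|x_s-x_u\|\le\ell/4$. Therefore
$$\langle \mathsf By,x_s-x_u\rangle\ge\ell^2/2.$$
The functional $\langle \mathsf By,\cdot\rangle$ varies by at most $\ell/2$ on this ball. So at most $1+1/\ell\le2/\ell$ short arcs start in it. Summing over the balls gives $N\le(17/\ell)^{d+1}$, that is, $L\le17N^{d/(d+1)}$. Finally, $N\le5/\varepsilon$. ∎

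**Theorem 9.** Let $\varepsilon\in(0,1]$, $\mu\in[0,1]$ and $n=\lceil\log_2(2/\varepsilon)\rceil$. If $\dim\mathcal H\ge32000n^3+2$, then
$$\frac1{224\sqrt{\varepsilon(\varepsilon+\mu)}}\le\Lambda_{\mathcal H}(\varepsilon,\mu)\le\frac4{\sqrt{\varepsilon(\varepsilon+\mu)}}.$$

*Proof.* Only the lower bound remains. Take the frequencies of Proposition 5 and put
$$E(u)=m^{-1/2}(e^{i\theta_lu})_{l\le m},\qquad\eta=\varepsilon+\mu,\qquad N=\frac1{112\eta},\qquad M=N\sqrt{\eta/\varepsilon}.$$
On $\mathbb C^m\times\mathbb C$ define
$$\mathsf B(w,y)=\big(\tfrac12(\mu-i)w,\,0\big),\qquad x_s=\tfrac12\big(E(Ns),e^{iMs}\big).$$
The operator $\mathsf B$ is $1$-Lipschitz and $\mu$-cocoercive.

For $s<t$ in $[1,2]$, let $\tau=t-s$ and $u=N\tau\le2^n$. Put $\Delta=\|E(Ns)-E(Nt)\|^2\le\min\{u^2,4\}$. Since $\langle iE(Ns),E(Nt)\rangle=\phi(u)$, inequality (4) multiplied by $8$ reads
$$\Big(2\varepsilon+\frac{s+t}2\mu\Big)\Delta+2\varepsilon|e^{iM\tau}-1|^2\le\tau\phi(u).$$
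Each of the two terms on the left is at most $2\eta\min\{u^2,4\}$. The right side equals $u\phi(u)/N$, which is at least $16\eta\min\{u^2,1\}$. So (4) holds and Lemma 4 applies. The last component alone has length $M/2=1/(224\sqrt{\varepsilon\eta})$. ∎

For $\mu=0$, Lemma 8(iii) shows that a length of order $1/\varepsilon$ requires dimension at least of order $\log(1/\varepsilon)$. In a fixed dimension the picture is as follows.

**Theorem 10.** For $\varepsilon\in(0,1]$ we have $\Lambda_2(\varepsilon)\asymp\varepsilon^{-1/2}$. For every $d\ge3$ there is $c_d>0$ such that, with $\gamma_d$ as in (5),
$$c_d\,\varepsilon^{-\gamma_d}\le\Lambda_d(\varepsilon)\le85\,\varepsilon^{-d/(d+1)}.$$

*Proof.* The upper bounds are in Lemma 8. In the plane, take
$$\mathsf B(y_1,y_2)=(0,\min\{y_2,\tfrac14\}),\qquad x_s=\tfrac14(\sin Ms,\,3-s),\qquad M^2+1=1/\varepsilon.$$
Here $\mathsf Bx_s=(0,\frac14)$ is constant. The right side of (4) equals $(t-s)^2/16$, and the left side is no larger. The curve has length $\gtrsim\varepsilon^{-1/2}$, and Lemma 4 applies.

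Let $d\ge3$. By the planar example, we may assume that $\varepsilon$ is small. Take the $h$-curve described after (5), so that $2m+1\le d$. Let $\zeta=1+\max z$, and define on $\mathbb C^m\times\mathbb R$
$$\mathsf B(w,y)=(-iw,\min\{y,\kappa\}),\qquad x_{1+u}=\kappa\big(w(u),\zeta-z(u)\big),$$
with $\kappa>0$ so small that the curve lies in $\mathbb B$. The last component of $\mathsf Bx_s$ equals $\kappa$ for all $s$. Hence the middle term of (4) vanishes, and
$$\langle \mathsf Bx_t,x_s-x_t\rangle=\kappa^2\omega(s-1,t-1)\ge c\,\|x_s-x_t\|^2\qquad(s<t)$$
for some $c>0$ independent of $\varepsilon$.

Thus (4) holds on the grid $T=\{1+k/N:0\le k\le N\}$ with $N=\lfloor c/\varepsilon\rfloor$. By Lemma 4, a central path passes through the corresponding points in order. By Lemma 7, its length is at least $\kappa\lfloor N/n_0\rfloor N^{-h}\gtrsim\varepsilon^{-(1-h)}$. ∎

### B. Length of trajectories

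So far the data depended on $\varepsilon$. We now fix the data and let both parameters move. Up to a shift of time, the following assumption covers the power schedules of [1, Remark 1].

**Assumption 2.** For $t\ge1$, $\varepsilon(t)=t^{-a}$ and $\beta(t)=t^b$, where $a,b>0$ and $\sigma:=a+b\le1/3$. The function $\lambda$ is positive and continuous, with $0<\liminf\lambda\beta\le\limsup\lambda\beta<1$. ◇

The vector field in (2) is continuous, and it is Lipschitz in $x$ uniformly on bounded time intervals. So every initial point has a unique global trajectory. Write $\bar x(t)=\bar x(\varepsilon(t),\beta(t))$. By (3), $\|\dot{\bar x}(t)\|\lesssim t^{\sigma-1}$. The central path on $[1,T]$ therefore has length $O(T^\sigma)=O(\beta(T)/\varepsilon(T))$.

**Lemma 11.** Under Assumptions 1 and 2, every trajectory satisfies $\|x(t)-\bar x(t)\|=O(t^{-\sigma})$.

*Proof.* We start as in [1, Lemma 9]. By (2), $-\dot x/\lambda\in(\mathsf A+V_t)(p)$. Strong monotonicity and the Lipschitz continuity of $V_t$ give
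$$\langle\dot x,p-\bar x\rangle\le-\lambda\varepsilon\|p-\bar x\|^2,\qquad\langle\dot x,x-p\rangle\le-\big(1-\lambda(1+\varepsilon+\beta)\big)\|x-p\|^2.$$
For large $t$, adding these yields $\langle\dot x,x-\bar x\rangle\le-\frac12\lambda\varepsilon\|x-\bar x\|^2$. Hence $f=\|x-\bar x\|$ satisfies
$$\dot f\le-ct^{-\sigma}f+Ct^{\sigma-1}$$
for almost all large $t$, with constants $c,C>0$. Since $t^{\sigma-1}\le t^{-2\sigma}$, there is a time after which $Kt^{-\sigma}$ is a supersolution for every $K\ge2C/c$. Choose $K$ so that it dominates $f$ at that time. ∎

**Theorem 12.** Let Assumption 2 hold. In each case below there are data satisfying Assumption 1, with $\mathsf D=0$ and $\mathsf B$ a linear isometry, such that $0$ is the only solution of (P) and the following holds.

(i) Let $\mathcal H=\mathbb R^d$, $d\ge4$ and $0<\gamma<\gamma_d$. Every trajectory of (2) converges to $0$, and its length on $[1,T]$ is $\gtrsim(\beta(T)/\varepsilon(T))^\gamma$ for all large $T$.

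(ii) Let $\mathcal H=\ell^2$. The central path and every trajectory have length $\gtrsim\beta(T)/\varepsilon(T)$ on $[1,T]$ for all large $T$. No trajectory converges strongly.

*Proof.* We work in $\mathcal E\times\mathbb C$, where $\mathcal E$ is a complex Hilbert space, with $\mathsf B=-i$. On any remaining coordinates of $\mathbb R^d$, let $\mathsf B$ be the identity. Then $\mathsf C=\{0\}$.

Put $\alpha=b/\sigma\in(0,1)$ and $t_k=(Mk)^{1/\sigma}$ for $k\ge1$, with $M\ge1$ to be chosen. The parameters at time $t_k$ are
$$\beta_k=(Mk)^\alpha,\qquad\varepsilon_k=(Mk)^{\alpha-1}.$$
We will take $x_k=\rho_kX_k$, where $\rho_k=\kappa k^{-\delta}$, the $X_k$ are bounded, and $\langle e,X_k\rangle=1$ for $e=(0,1)$. The constant $\kappa>0$ is chosen so that $x_k\in\mathbb B$. Our aim is the inequality
$$\langle\varepsilon_kx_k-\varepsilon_lx_l,x_k-x_l\rangle\le(\beta_l-\beta_k)\langle ix_k,x_l\rangle\qquad(k<l).\tag{8}$$

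It says that the pairs $(x_k,-\varepsilon_kx_k-\beta_k\mathsf Bx_k)$ form a monotone set. With $K=\sup_k\|X_k\|$, the pair $(0,-Ke)$ can be added to this set, because $K\rho_k\ge\|x_k\|\ge\varepsilon_k\|x_k\|^2$. Take a maximally monotone extension $\mathsf A_0$ and put $\mathsf A=\mathsf A_0+\mathsf N_{\mathbb B}$. Since $0\in\operatorname{dom}\mathsf A_0$, the operator $\mathsf A$ is maximally monotone and $0$ is the unique solution of (P). Moreover $\bar x(t_k)=x_k$, so Lemma 11 gives
$$\|x(t_k)-x_k\|=O(1/k).\tag{9}$$

To verify (8), put $y=1-k/l$. We use $ky\ge1/2$, and $1-(k/l)^r\asymp y$ for each fixed $r>0$. In this verification, no hidden constant depends on $M$.

(i) Take the $h$-curve described after (5), so that $2m+2\le d$, and let $\mathcal E=\mathbb C^m$. Choose $\delta\in(0,\alpha]$ with $1-h-2\delta\ge\gamma$, and put
$$u_k=1-k^{-\delta},\qquad X_k=\big(w(u_k),\,1+iz(u_k)\big).$$
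Then $\langle iX_k,X_l\rangle=\omega(u_k,u_l)$ and $\tau:=u_l-u_k\asymp k^{-\delta}y$. Also $\|x_k-x_l\|\lesssim\rho_k(\tau^h+y)$. The left side of (8) is therefore
$$\varepsilon_l\|x_k-x_l\|^2+(\varepsilon_k-\varepsilon_l)\langle x_k,x_k-x_l\rangle\lesssim\varepsilon_k\rho_k^2(\tau^{2h}+y^2).$$
Since $\beta_l\rho_l\ge\beta_k\rho_k$, the right side of (8) is
$$\gtrsim y\beta_l\rho_l\rho_k\tau^{2h}\ge M\varepsilon_k\rho_k^2\cdot ky\,\tau^{2h}.$$
Now $ky\tau^{2h}\ge\tau^{2h}/2$, and $ky\tau^{2h}\gtrsim k^{1-2h\delta}y^{1+2h}\ge y^2$. Hence (8) holds for a large $M$, which we fix.

For $t\in[t_k,t_{k+1}]$, inequality (3) gives
$$\|\bar x(t)-x_k\|\le\frac{\beta_{k+1}-\beta_k+\varepsilon_k}{\varepsilon_{k+1}}\|x_k\|\le2(M+1)\|x_k\|.$$
So $\bar x(t)\to0$, and $x(t)\to0$ by Lemma 11.

By (9),
$$\|x(t_{k+1})-x(t_k)\|\ge\rho_k\|w(u_{k+1})-w(u_k)\|-O(1/k).$$
For large $k$, the $n_0$ gaps that follow $u_k$ are within a factor $2$ of each other and have order $k^{-1-\delta}$. Lemma 7 and $h+2\delta<1$ show that the trajectory has length $\gtrsim k^{-h-2\delta}$ on $[t_k,t_{k+n_0}]$. Summing over disjoint blocks up to $k\asymp T^\sigma$ gives length $\gtrsim T^{\sigma(1-h-2\delta)}\ge T^{\sigma\gamma}$.

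(ii) Let $\nu$ be the Gamma distribution with shape $\alpha$ and scale $1$. Take $\mathcal E=L^2(\nu;\mathbb C)$, $\delta=0$ and $X_k=(\theta\mapsto e^{ik\theta},\,1)$. The characteristic function of $\nu$ gives
$$\langle iX_k,X_l\rangle=\operatorname{Im}\,(1-i(l-k))^{-\alpha}\gtrsim(l-k)^{-\alpha}.$$
The left side of (8) is at most $4\varepsilon_k$. The right side is
$$\gtrsim y\,(Ml)^\alpha(l-k)^{-\alpha}=M^\alpha y^{1-\alpha}\gtrsim M^\alpha k^{\alpha-1}=M\varepsilon_k.$$
So (8) holds for large $M$. The distance $\|x_{k+1}-x_k\|$ is a positive constant, and all claims follow from (9). ∎

*Remark 1.* The data in (ii) meet the stated hypotheses of [1, Theorem 10]. Indeed, the quantity called $\delta(t)$ there has order $t^{-2\sigma}$, and the two quotients in its condition (b) have orders $t^{2\sigma-1}$ and $t^{3\sigma-1}$. That theorem therefore needs a further hypothesis. The later paper [2] assumes more, including cocoercivity of $\mathsf B$. The examples of Theorems 9 and 10 satisfy the qualification $\mathsf C\cap\operatorname{int}\operatorname{dom}\mathsf A\ne\varnothing$. We do not claim it in Theorem 12. ◇

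## IV. SADDLE POINT EXAMPLES

The operators $\mathsf A$ above come from an abstract extension theorem. At the cost of about twice the dimension, the fixed-dimensional examples can be realized by bilinear zero-sum games with a joint polyhedral constraint.

Call $x\in K$ an *$\varepsilon$-solution at $\beta$* if $\langle(\mathsf D+\beta \mathsf B)y,x-y\rangle\le\varepsilon$ for all $y\in K$.

**Proposition 13.** Suppose that $\mathbb C^m$ contains an $h$-curve. On $\mathbb R^{4m+6}$ there are affine operators $\mathsf D,\mathsf B$ with skew linear parts and, for each small $\varepsilon$, a polytope $K$ such that Assumption 1 holds with $\mathsf A=\mathsf N_K$, and:

(i) the path $\bar x(\varepsilon,\cdot)$ on $[1,2]$ has length $\gtrsim\varepsilon^{-(1-h)}$;

(ii) a set that contains an $\varepsilon$-solution at every $\beta\in[1,2]$ has $\gtrsim\varepsilon^{-1/(1+2h)}$ elements.

In $\mathbb R^{10}$ the two exponents can be taken to be $5/9$ and $9/17$. Both tend to $1$ as the dimension grows.

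*Proof.* On $\mathbb C^{m+1}\times\mathbb C^{m+1}\times\mathbb R^2$, let
$$\mathsf B(X,Y,\zeta,y)=(-iX,0,0,0),\qquad \mathsf D(X,Y,\zeta,y)=(\tfrac i2Y,\tfrac i2X,0,1).$$
For $0\le k\le N$, put $\beta_k=1+k/N$ and
$$X_k=\big(w(k/N),1+iz(k/N)\big),\qquad P_k=(\kappa X_k,\kappa\beta_kX_k,\zeta_k,0).$$
Here $\kappa>0$ is independent of $N$ and so small that the first two blocks together have norm at most $1/2$. The number $\zeta_k>0$ makes $\|P_k\|=1$. Then $\|P_k-P_l\|\lesssim|\beta_k-\beta_l|^h$.

Let $e=(0,0,0,1)$ and $K=\operatorname{conv}\{P_0,\dots,P_N,e\}$. The point $e$ solves (P), because $\xi=((0,1/\kappa),0,0,0)$ lies in $\mathsf N_{\mathsf C}(e)$ and $\langle \mathsf De+\xi,P_k-e\rangle=0$ for all $k$.

With $F_k=(\mathsf D+\beta_k\mathsf B)P_k$, direct computation gives
$$\begin{aligned}\langle F_k,P_l-P_k\rangle&=\tfrac{\kappa^2}2(\beta_l-\beta_k)\langle iX_k,X_l\rangle\ge c\,|\beta_l-\beta_k|^{1+2h},\\ \langle F_k,e-P_k\rangle&=1.\end{aligned}\tag{10}$$
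Replacing $F_k$ by $F_k+\varepsilon P_k$ lowers these two quantities by $\frac\varepsilon2\|P_l-P_k\|^2$ and by $\varepsilon$, respectively. They stay nonnegative if $N=\lfloor c'/\varepsilon\rfloor$ with $c'>0$ small. Thus $\bar x(\varepsilon,\beta_k)=P_k$, and Lemma 7 gives (i).

For (ii), let $x=\sum_l\pi_lP_l+\pi e$ be a convex combination that is an $\varepsilon$-solution at $\beta_k$. Testing with $y=P_k$ and using (10), we find
$$c\sum_l\pi_l|\beta_l-\beta_k|^{1+2h}+\pi\le\varepsilon.$$
Suppose that $x$ is also an $\varepsilon$-solution at $\beta_j$. Every $\beta_l$ is at distance at least $|\beta_j-\beta_k|/2$ from one of $\beta_j,\beta_k$, and $\sum_l\pi_l\ge1-\varepsilon$. Adding the two inequalities gives $|\beta_j-\beta_k|\lesssim\varepsilon^{1/(1+2h)}$. So one point serves only $O(N\varepsilon^{1/(1+2h)})$ of the $N+1$ grid values. ∎

## APPENDIX

*Proof of Proposition 5.* Let $\Theta$ have density $2(1-\theta)$ on $(0,1]$. Then
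$$G(u):=\mathbb E\sin(\Theta u)=2(u-\sin u)/u^2\ge0\qquad(u>0).$$
For $u\ge1$ we have $\sin u\le u\sin1$, so $G(u)\ge0.3/u$. For $u\in[\frac12,1]$ we have $u-\sin u\ge u^3/6-u^5/120$, so $G(u)\ge0.15$.

Let $J$ be independent of $\Theta$. It equals $0$ with probability $1/2$ and each of $1,\dots,n$ with probability $1/(2n)$. Draw $\theta_1,\dots,\theta_m$ independently from the law of $2^{-J}\Theta$. If $u\in[1,2^n]$, then $2^{-j}u\in[\frac12,1]$ for some $1\le j\le n$. Hence
$$\mathbb E\phi(u)=\frac12G(u)+\frac1{2n}\sum_{j=1}^nG(2^{-j}u)\ge\frac1{7u}+\frac3{40n}.$$

By Hoeffding's inequality, for fixed $u$,
$$\mathbb P\Big(\phi(u)<\mathbb E\phi(u)-\frac1{40n}\Big)\le\exp\Big(-\frac m{2(40n)^2}\Big)=e^{-5n}.$$
The grid of mesh $1/(40n)$ in $[1,2^n]$ has at most $40n2^n<e^{5n}$ points. So some sample avoids this event at every grid point. Since $\phi-\mathbb E\phi$ is $2$-Lipschitz, that sample satisfies
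$$\phi(u)\ge\frac1{7u}+\frac1{40n}\qquad(1\le u\le2^n).$$
On $[0,1]$ the function $\phi$ is concave and $\phi(0)=0$, so $\phi(u)\ge u\phi(1)$. Both claims follow. ∎

*Proof of Proposition 6.* Let $0<r<1$ and $q\ge5$ satisfy $r^2q>1$, and define $h\in(0,\frac12)$ by $r=q^{-h}$. Consider the absolutely convergent series
$$w_0(t)=\sum_{k\ge0}r^ke^{iq^kt},\qquad z_0(t)=-\sum_{0\le j<k}r^{j+k}\,\frac{q^k+q^j}{q^k-q^j}\,\sin\big((q^k-q^j)t\big).$$
Let $\omega_0$ be the associated function $\omega$, and let $\tau=t-s>0$. Grouping the terms $(j,k)$ and $(k,j)$ gives
$$\omega_0(s,t)=\sum_jr^{2j}\sin(q^j\tau)+\sum_{j<k}r^{j+k}E_{jk}.$$
With $A=q^k\tau/2$ and $B=q^j\tau/2$, the sum-to-product formulas show that
$$E_{jk}=4\cos\Big((q^k-q^j)\frac{s+t}2\Big)\Big[\cos A\sin B-\frac B{A-B}\sin(A-B)\Big].$$
In absolute value, the bracket is at most $2B$ and at most $1+1/(q-1)$. Hence $|E_{jk}|\le\min\{4q^j\tau,5\}$.

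Given $\theta_1,\dots,\theta_m\in(0,1]$, put $\phi(u)=\frac1m\sum_l\sin(\theta_lu)$ and
$$w(t)=m^{-1/2}\big(w_0(\theta_lt)\big)_{l\le m},\qquad z(t)=t+\frac1m\sum_lz_0(\theta_lt).$$
Then $\omega(s,t)=\tau+\frac1m\sum_l\omega_0(\theta_ls,\theta_lt)$. For $\tau\le1$, summing geometric series gives the required upper bounds:
$$\|w(t)-w(s)\|\le\sum_jr^j\min\{q^j\tau,2\}\lesssim\tau^h,$$
$$\omega(s,t)\lesssim\tau+\sum_jr^{2j}\min\{q^j\tau,1\}\lesssim\tau^{2h}.$$
In the other direction,
$$\omega(s,t)\ge\tau+\sum_{j\ge0}r^{2j}\psi(q^j\tau),\qquad\psi(u):=\phi(u)-\frac r{1-r}\min\{4u,5\}.\tag{11}$$
It remains to show that the right side of (11) is $\gtrsim\tau^{2h}$.

(i) Take $m=1$, $\theta_1=1$, $r=1/16$ and $q=512$. Then $r^2q=2$, $h=4/9$ and $\psi\ge-4/3$. On $[0,2]$, $\psi$ dominates the concave function $\sin u-4u/15$. This function vanishes at $0$ and exceeds $0.7/256$ at both $u=1/256$ and $u=2$. Thus
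$$\psi(u)\ge0.7\min\{u,1/256\}\qquad(0\le u\le2).$$

Choose $k\ge1$ with $2\le q^k\tau<2q$. For $j<k$ we have $2q^{j-k}\le q^j\tau<2$ and $2q^{j-k}\le1/256$. Therefore
$$r^{2j}\psi(q^j\tau)\ge1.4\,r^{2j}q^{j-k}=1.4\cdot2^{j-k}r^{2k}.$$
Also $\tau\ge2q^{-k}=2^{1-k}r^{2k}$. So $\tau$ and the terms with $j<k$ together contribute at least $1.4\,r^{2k}$. The terms with $j\ge k$ contribute at least $-\frac43\cdot\frac{256}{255}r^{2k}>-1.34\,r^{2k}$. Hence $\omega(s,t)\ge0.06\,r^{2k}\gtrsim\tau^{2h}$.

(ii) Take the frequencies of Proposition 5, $q=2^n$ and $r=1/(1000n)$. For $n\ge30$ we have $r^2q>1$, and $h=\log_2(1000n)/n$. Moreover $\psi\ge-2$, and
$$\psi(u)\ge\frac{\min\{u,1\}}{80n}\qquad(0\le u\le q).$$
Choose $k\ge0$ with $1\le q^k\tau<q$. The terms with $j<k$ in (11) are nonnegative, so
$$\omega(s,t)\ge r^{2k}\Big(\frac1{80n}-\frac{2r^2}{1-r^2}\Big)\ge\frac{r^{2k}}{100n}\gtrsim\tau^{2h}.\qquad∎$$

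## REFERENCES

[1] M. Staudigl and S. Qu, "Tikhonov regularized exterior penalty dynamics for constrained variational inequalities," arXiv:2403.13460, March 2024.

[2] J. Peypouquet, S. Qu, and M. Staudigl, "Asymptotic behavior of penalty dynamics for constrained variational inequalities," arXiv:2503.03902.

[3] S. Qu, M. Staudigl, and J. Peypouquet, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495.

[4] R. I. Boţ, S.-M. Grad, D. Meier, and M. Staudigl, "Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure," arXiv:1911.04758.

[5] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[6] J. Giesen, J. Müller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Proc. NIPS*, 2012.

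[7] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[8] A. Kozhevnikov, "Roughness of level sets of differentiable maps on Heisenberg group," arXiv:1110.3634.

[9] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[10] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *Proc. STOC*, 2013.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
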